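# Near-Optimal Visual Attention for Robot Navigation from Landmark Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the selection of the $\kappa$ visual features that most reduce the Mean Squared Error (MSE) of Visual-Inertial Navigation (VIN) over a horizon of $T$ frames. Vafaee et al. gave an approximation factor for greedy selection that vanishes as the information matrices become ill conditioned. We give a deterministic polynomial-time algorithm whose factor tends to one as the budget grows. Suppose that each feature is tracked from the current frame until it is lost, and that the camera travels at most a constant multiple of its distance to the nearest landmark. Then the factor is $1-O(\ln(2+\kappa\rho)/\kappa)$, where $\rho$ is the signal-to-noise ratio. It is also $1-O(\ln(3/\theta)/\kappa)$, where $\theta$ is the angular separation of the features, regardless of the prior, the noise level and the horizon. For arbitrary scenes it is at least $1-3T/\kappa$. The same factors apply to the MSE itself. Unless $\mathrm P=\mathrm{NP}$, each of these loss terms is optimal in the worst case up to a constant. The greedy algorithm admits no guarantee of this kind.

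## I. Introduction

A robot that fuses images with inertial data usually detects more features than it can afford to process. Carlone and Karaman [2] proposed simulating the planned motion and keeping the features that will be most informative along it. Each feature contributes a Positive Semidefinite (PSD) information matrix, and the task is to choose $\kappa$ of these matrices. The natural objective, the reduction in MSE, is not submodular.

The closest work to ours is that of Vafaee, Behzad, Siami, Carlone and Jadbabaie [1]. Their main theorem bounds the submodularity ratio and curvature of this objective by extreme eigenvalues and then applies the greedy guarantee of Bian et al. [3]. The resulting factor does not improve with the budget. Once there are at least $3T$ candidates, it is at most the inverse condition number of the full information matrix.

Other analyses of greedy MSE minimization also weaken as measurements become precise. The guarantees of Chamon and Ribeiro [4] approach $1-1/e$ at low Signal-to-Noise Ratio (SNR). For rank-one measurements, Mussmann [5] recently showed that the worst-case ratio of the greedy MSE to the optimal MSE grows linearly with the largest initial leverage score.

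Rounding a convex relaxation removes the dependence on conditioning, but needs a budget proportional to the dimension. For rank-one measurements in dimension $d$, Lau and Zhou [7], improving on Nikolov et al. [6], obtain a factor $1+\epsilon$ with a budget of order $d/\epsilon$. Dereziński et al. [8] work with an effective dimension defined by a trace, and Yi and Li [9] give a rank-dependent factor for sparse ridge regression. These results do not cover visual features, whose matrices have high rank. Even an extension of them would need a budget of order $T$, since a single precise feature tracked throughout the horizon has effective dimension close to $2T-1$. The feature sampler of Mousavi and Motee [10] uses $O(T\log T/\epsilon^2)$ samples.

We go below this linear dependence on $T$ by using the fact that each feature is a point in three-dimensional space.

*Our contributions*: In this work,

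- we give a rounding algorithm for PSD matrices of any rank whose loss is a sum of *spectral norms*, which can be far smaller than the corresponding sum of traces (Proposition 2).
- we show that marginalizing the landmark positions increases this sum by a factor of at most four, and that for known landmarks it is controlled by vectors in $\mathbb R^4$ (Lemmas 2 and 3).
- we deduce the factor $1-(\Gamma+1)/\kappa$, where $\Gamma$ is always below $3T$ and is logarithmic for ordinary feature tracks (Theorem 1).
- we prove that greedy selection has no such guarantee (Proposition 1), and that the loss terms are optimal unless $\mathrm P=\mathrm{NP}$ (Theorem 2).

Several ingredients come from earlier work. Backward deletion controlled by leverage scores is used by Avron and Boutsidis [11]. Our sum of spectral norms is a total sensitivity in the sense of Langberg and Schulman [12]. The determinant argument in Lemma 3 is the standard one for online leverage scores [13]. Exact cover was used to prove hardness of sensor selection by Ye et al. [14]. The longer proofs appear in Appendix B.

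## II. Preliminaries and Problem Definition

### A. Notations

Finite sets are written in sans-serif type. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the PSD order, and $e_i$ for coordinate vectors. For $X\succeq0$ and $Y\succ0$, let
$$\tau(X\mid Y)\triangleq\max_{z\ne0}\frac{z^\top Xz}{z^\top Yz}=\|X^{1/2}Y^{-1}X^{1/2}\|.$$
This quantity is nonincreasing in $Y$ and is unchanged by a common congruence of $X$ and $Y$. Running times refer to rational input.

### B. Selection Problem

The state consists of the position, velocity and accelerometer bias at frames $h=0,\dots,T$, and has dimension $n=9T+9$. For $z\in\mathbb R^n$, let $z_h\in\mathbb R^3$ be the position block at frame $h$, and let $\Pi z=(z_0,\dots,z_T)$.

Let $\Omega_\emptyset\succ0$ be the information matrix without visual features. We assume nothing else about it. The candidates form a set $\mathsf U$ of size $N$, and $2\le\kappa\le N$. Feature $l$ contributes a matrix $\Delta_l\succeq0$. Write
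$$\Delta_{\mathsf S}=\sum_{l\in\mathsf S}\Delta_l,\qquad \Omega_{\mathsf S}=\Omega_\emptyset+\Delta_{\mathsf S},\qquad \operatorname{mse}(\mathsf S)=\operatorname{Trace}\Omega_{\mathsf S}^{-1}.$$
The problem of [1] is
$$\max_{\mathsf S\subseteq\mathsf U,\ |\mathsf S|\le\kappa} f(\mathsf S),\qquad f(\mathsf S)\triangleq\operatorname{mse}(\emptyset)-\operatorname{mse}(\mathsf S).\tag{1}$$
We denote an optimal set by $\mathsf S_{\rm OPT}$.

### C. Vision Model

Let $c_h\in\mathbb R^3$ be the predicted camera center at frame $h$. Feature $l$ is a landmark at $p_l\in\mathbb R^3$ that is visible in a set of frames $\mathsf V_l$. For $h\in\mathsf V_l$, put
$$u_{lh}=\frac{p_l-c_h}{\|p_l-c_h\|},\qquad W_{lh}=I-u_{lh}u_{lh}^\top .$$
The model of [1], [2] treats rotations as known and eliminates the landmark position by a Schur complement. Written as a quadratic form, [1, Eq. (6)] is
$$z^\top\Delta_lz=\min_{a\in\mathbb R^3}\sum_{h\in\mathsf V_l}\|u_{lh}\times(a-z_h)\|^2.\tag{2}$$
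Measurement noise has unit variance, since any other common variance can be absorbed into $\Omega_\emptyset$. As triangulation requires, we assume that $n_{\min}\triangleq\min_l|\mathsf V_l|\ge2$ and that the centers $c_h$ are not all equal.

If the landmark position were known, its information matrix would be $\bar\Delta_l$, where
$$z^\top\bar\Delta_lz=\sum_{h\in\mathsf V_l}z_h^\top W_{lh}z_h .$$

**Lemma 1.** *The matrices $\Delta_l$ and $\bar\Delta_l-\Delta_l$ are orthogonal projectors, of rank at least $2|\mathsf V_l|-3$ and at most $3$, respectively. Moreover, $\operatorname{rank}\Delta_{\mathsf U}\le3T-1$.*

*Proof.* The matrix $\bar\Delta_l$ is an orthogonal projector of rank $2|\mathsf V_l|$. Let $\iota(a)$ be the state whose position blocks all equal $a$ and whose other entries vanish. Then (2) is the squared distance from $\bar\Delta_lz$ to $\{\bar\Delta_l\iota(a):a\in\mathbb R^3\}$. This subspace lies in the range of $\bar\Delta_l$ and has dimension at most three, which proves the first claim.

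The form (2) depends only on the $3T+3$ position coordinates. It vanishes on the four-dimensional space $z_h=a_0+\beta c_h$, as the choice $a=a_0+\beta p_l$ shows. ∎

### D. Scene Parameters

**Definition 1.** Let $r=\min\{\|p_l-c_h\|:l\in\mathsf U,\ h\in\mathsf V_l\}$.

- $J$ is the least number of balls of radius $r/3$ that cover $c_0,\dots,c_T$.
- $w$ is the least number of groups into which $\mathsf U$ can be split so that, within each group, the sets $\mathsf V_l$ are totally ordered by inclusion.
- $\nu$ is the number of distinct sets $\mathsf V_l$.
- $\rho=\|\Pi\Omega_\emptyset^{-1}\Pi^\top\|$ is the SNR, that is, the largest prior position variance in units of the measurement noise.
- $\theta\in[0,\pi/2]$ is the smallest angle between the lines of sight of two features in a common frame. It is $\pi/2$ if no two features share a frame.

A camera path of length $\ell$ has $J\le1+3\ell/(2r)$, however many frames it contains. If every feature is tracked from the current frame until it is first lost, then each $\mathsf V_l$ is an initial interval and $w=1$. Our algorithm does not need to know any of these parameters.

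## III. Approximation Methods

### A. Greedy

The greedy algorithm repeatedly adds the feature of largest marginal gain. Call its output $\mathsf S_{\rm greedy}$. Theorem 1 of [1] states the factor $(1-e^{-\overline\alpha\underline\gamma})/\overline\alpha$, where
$$\underline\gamma=1-\overline\alpha=\frac{\delta\,\lambda_{\min}(\Omega_\emptyset)}{\lambda_{\max}(\Omega_{\mathsf U})\big(\lambda_{\max}(\Omega_{\mathsf U})-\lambda_{\min}(\Omega_\emptyset)\big)},\qquad\delta=\min_l\operatorname{Trace}\Delta_l .$$
When $\underline\gamma\le1$, this factor is at most $\underline\gamma$. By Lemma 1,
$$\lambda_{\max}(\Omega_{\mathsf U})-\lambda_{\min}(\Omega_\emptyset)\ge\lambda_{\max}(\Delta_{\mathsf U})\ge N\delta/(3T).$$
Therefore
$$\underline\gamma\le\frac{3T}{N}\cdot\frac{\lambda_{\min}(\Omega_\emptyset)}{\lambda_{\max}(\Omega_{\mathsf U})}.\tag{3}$$

**Remark 1.** We use that theorem only for comparison. Its proof applies an interlacing inequality for rank-one updates, and the statement needs a correction at higher rank. For example, $\Omega_\emptyset=I$ and two features visible in all frames give $\underline\gamma\ge(2T-1)/6$, which exceeds one for $T\ge4$.

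No sharper analysis can remove the spectrum from the guarantee of this algorithm.

**Proposition 1.** *For every $\kappa\ge2$, the ratio $f(\mathsf S_{\rm greedy})/f(\mathsf S_{\rm OPT})$ has infimum zero over instances with $T=7$ and $w=J=1$.*

*Proof.* See Appendix B. ∎

### B. Water-filling Backward Greedy

For $y\in[0,1]^N$, let
$$\Omega(y)=\Omega_\emptyset+\sum_ly_l\Delta_l,\qquad\Phi(y)=\operatorname{Trace}\Omega(y)^{-1}.$$
The function $\Phi$ is convex and nonincreasing in each coordinate. Algorithm 1 rounds a fractional selection by raising its smallest positive weights to a common level. It deletes a feature at that level whenever the accuracy gained so far pays for the deletion.

> **Algorithm 1: Water-filling Rounding**
>
> **Input:** $x\in[0,1]^N$.
> 1. Set $y\gets x$ and $M\gets4N^2$.
> 2. For $j=1,\dots,M$, with $s_j=j/M$:
>    - raise every entry with $0<y_l<s_j$ to $s_j$;
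>    - while some $l$ has $y_l=s_j$ and $\Phi(y-s_je_l)\le\Phi(x)$, set $y_l\gets0$.
> 3. Return $\{l:y_l=1\}$.

**Definition 2 (Total sensitivity).** Let
$$D\triangleq\sup\sum_{l\in\mathsf A}\tau(s\Delta_l\mid\Omega_\emptyset+s\Delta_{\mathsf A}),$$
where the supremum is over $\mathsf A\subseteq\mathsf U$ and $0<s\le1$ with $s|\mathsf A|\le2\kappa$.

**Proposition 2.** *Let the $\Delta_l$ be arbitrary PSD matrices. If $\|x\|_1\le\kappa-D-1/4$, then Algorithm 1 returns a set $\mathsf S$ with $|\mathsf S|\le\kappa$ and $\operatorname{mse}(\mathsf S)\le\Phi(x)$.*

*Proof.* See Appendix B. ∎

Since $D$ is not known in advance, the full selector tries several scalings of the relaxed solution.

> **Algorithm 2: Feature Selection**
>
> 1. Compute a feasible $x^\circ$ that minimizes $\Phi$ over $\{x\in[0,1]^N:\|x\|_1\le\kappa\}$ up to additive error $\frac1{2\kappa}\min\{\max_lf(\{l\}),\operatorname{mse}(\mathsf U)\}$.
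> 2. Run Algorithm 1 on $(b/\kappa)x^\circ$ for $b=\frac14,\frac24,\dots,\kappa$.
> 3. Among $\mathsf S_{\rm greedy}$ and the outputs of size at most $\kappa$, return a set with the largest $f$.

Step 1 takes polynomial time by the ellipsoid method [15], since the error is a positive rational of polynomial length. The other steps use $O(\kappa N^3)$ evaluations of $\Phi$.

### C. Sensitivity of Landmarks

Marginalizing a landmark couples all the frames in which it is seen. The next lemma shows that this coupling costs only a constant factor.

**Lemma 2 (Marginalization).** *For every $B\succ0$ and $\mathsf A\subseteq\mathsf U$,*
$$\sum_{l\in\mathsf A}\tau(\Delta_l\mid B+\Delta_{\mathsf A})\le4\sum_{l\in\mathsf A}\tau(\bar\Delta_l\mid B+\bar\Delta_{\mathsf A}).$$

*Proof.* We use only that $0\preceq\Delta_l\preceq\bar\Delta_l$ and $\operatorname{rank}(\bar\Delta_l-\Delta_l)\le3$. Congruence preserves both facts, so we may assume $B+\bar\Delta_{\mathsf A}=I$. Put $\Omega=B+\Delta_{\mathsf A}$. Then $\Omega^{-1}-I\succeq0$, and so
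$$\tau(\Delta_l\mid\Omega)=\|\Delta_l^{1/2}\Omega^{-1}\Delta_l^{1/2}\|\le\|\bar\Delta_l\|+\operatorname{Trace}\big(\Delta_l(\Omega^{-1}-I)\big).$$
Since $\Delta_{\mathsf A}\preceq\Omega$, the trace terms sum to at most
$$\operatorname{Trace}(I-\Omega)=\sum_{l\in\mathsf A}\operatorname{Trace}(\bar\Delta_l-\Delta_l)\le3\sum_{l\in\mathsf A}\|\bar\Delta_l\|.$$
Finally, $\|\bar\Delta_l\|=\tau(\bar\Delta_l\mid I)$. ∎

The matrices $\bar\Delta_l$ are block diagonal, so their sensitivities can be bounded by a maximum over frames. This maximum is controlled because $p_l-c_h$ is linear in the homogeneous coordinates of $p_l$.

**Lemma 3 (Known landmarks).** *Let $\mu>0$, and let features $1,\dots,K$ satisfy $\mathsf V_1\supseteq\dots\supseteq\mathsf V_K$. Then*
$$\sum_{l=1}^K\max_{h\in\mathsf V_l}\tau\Big(W_{lh}\,\Big|\,\mu I+\sum_{j\le l}W_{jh}\Big)\le16J\ln\Big(1+\frac{5K}{12\mu}\Big).\tag{4}$$
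*If the sets $\mathsf V_l$ are all equal and the inner sum is extended to $j\le K$, the left side is at most $16J$.*

*Proof.* See Appendix B. ∎

We can now state the main result. Define
$$\Gamma\triangleq\min\Big\{64\,wJ\ln(1+\kappa\rho),\ \ 256\,wJ\ln\frac3\theta,\ \ 64\,\nu J,\ \ 3T+3-2n_{\min}\Big\},\tag{5}$$
where the second entry is infinite if $\theta=0$.

**Theorem 1.** *For every $\Omega_\emptyset\succ0$ and every set of features of the form (2), we have $D\le\Gamma$. Algorithm 2 runs in deterministic polynomial time and returns a set $\mathsf S$ with $|\mathsf S|\le\kappa$, $f(\mathsf S)\ge f(\mathsf S_{\rm greedy})$, and*
$$f(\mathsf S)\ge\Big(1-\frac{\Gamma+1}{\kappa}\Big)f(\mathsf S_{\rm OPT}),\qquad\Big(1-\frac{\Gamma+1}{\kappa}\Big)\operatorname{mse}(\mathsf S)\le\operatorname{mse}(\mathsf S_{\rm OPT}).\tag{6}$$

*Proof.* See Appendix B. ∎

The first three entries of (5) contain neither $T$ nor $N$, and the last three do not involve $\Omega_\emptyset$. When $\kappa\le\Gamma+1$, the bounds (6) are vacuous, but the output still inherits every valid guarantee for greedy selection.

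The experiments of [1] use $T=13$, $\kappa=70$ and up to $N=150$ candidates. With these values, (6) gives at least $31/70>0.44$ for every scene and prior. It gives at least $55/70>0.78$ if all features stay in view. By (3), the factor stated in [1] is at most $0.26\,\lambda_{\min}(\Omega_\emptyset)/\lambda_{\max}(\Omega_{\mathsf U})$. At this short horizon the last entry of (5) is the useful one. The geometric entries matter when the horizon contains many frames.

**Corollary 1.** *If $w$ and $J$ are bounded by constants, then (1) can be approximated within $1-\epsilon$ in time $N^{O(\epsilon^{-1}\ln(2+\rho/\epsilon))}$ times a polynomial in the input size. If $\nu$ and $J$ are bounded by constants, the exponent is $O(1/\epsilon)$, which gives a polynomial-time approximation scheme for all horizons, priors and noise levels.*

*Proof.* By (5), we have $(\Gamma+1)/\kappa\le\epsilon$ once $\kappa$ exceeds a threshold of the order of the stated exponent. Use Algorithm 2 above the threshold and exhaustive search below it. ∎

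## IV. Limits of Approximation

The loss in (6) is unavoidable in the worst case, even for budgets far larger than $\Gamma$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix an integer $k\ge1$ and one of the following classes of instances of the form (2), with its parameter $\Lambda$:*

- *(A) $w=J=1$, with $\Lambda=\max\{\ln(1+\kappa\rho),\ \ln(3/\theta),\ \nu,\ T\}$;*
- *(B) $\nu=1$ and $\rho\le T^2$, with $\Lambda=J$;*
- *(C) $J=1$ and $\rho\le T^2$, with $\Lambda=w$.*

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves the factor $1-c\Lambda/\kappa$ on all instances in the class with $\kappa\ge\Lambda^k$.*

*Proof.* See Appendix B. ∎

Case (A) shows that, for $w=J=1$, each entry of (5) is optimal up to a constant. Case (B) shows that the linear dependence on $J$ is necessary. Case (C) shows the same for $w$, up to a logarithmic factor.

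## V. Concluding Remarks

The loss in MSE-based feature selection is governed by the total sensitivity of the landmarks. For ordinary tracks along a short path, this quantity is logarithmic even when the state dimension and the condition number are large. This replaces the spectral factor of [1] with one that tends to one, at the best possible worst-case rate.

The results have three limitations. First, Algorithm 2 solves a convex program, and we have not tested it in real time. Second, the constants in the geometric entries of (5) are large. Third, the negative results use general positive definite priors, which need not arise from an inertial sensor model.

Two questions remain open:

- *Inertial priors:* does their banded structure allow a loss of $O(1/\kappa)$ when $w=J=1$?
- *Joint dependence:* is the full product $wJ\ln(1+\kappa\rho)$ necessary, including the $\kappa$ inside the logarithm? Theorem 2 treats the factors separately.

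## Appendix

### A. Background and Definitions

We use the following gap version of three-dimensional matching.

**Proposition 3 (Petrank [16]).** *There is a rational constant $\chi\in(0,1]$ for which the following problem is NP-hard. Given $3q$ elements and a family of triples in which each element occurs at most three times, distinguish between*

- *Yes: there are $q$ disjoint triples;*
- *No: every family of disjoint triples has at most $(1-\chi)q$ members.*

Both negative results use the following scenes.

**Definition 3 (Axial scenes).** Fix integers $m\ge3$ and $G\ge10$, and let $T=2m+1$. The camera visits stations $o_0,\dots,o_m$ on the third coordinate axis, with $c_{2i}=c_{2i+1}=o_i$. There are landmarks of types $j=1,\dots,m$.

| Scene | $o_i$ | $p_j$ | Stations that see type $j$ |
|---|---|---|---|
| (A) | $(0,0,-i/m)$ | $(G^{-j},0,4)$ | $0,\dots,j$ |
| (B) | $(0,0,G\kappa i)$ | $(1,0,G\kappa j)$ | all |
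| (C) | $(0,0,-i/m)$ | $(1+j/m,0,4)$ | $0$ and $j$ |

Each type $j\ge2$ occurs once. Type 1 occurs $\kappa$ times, at the rotations of $p_1$ about the axis through the angles $2\arctan(t/\kappa)$, $t=0,\dots,\kappa-1$. All coordinates are rational, and every landmark can be triangulated.

Let $\psi_{ji}=\|u_{j,2i}\times e_3\|^2$ if station $i$ sees type $j$, and let $\psi_{ji}=0$ otherwise. The copies of type 1 have the same values. For each $i\ge1$, the sum of $\psi_{ji}$ over all features of types $j\ne i$ is at most $4\psi_{ii}/G^2$, for the following reasons.

- In (A), only types $j>i$ contribute, and $\psi_{ji}\le2G^{-2(j-i)}\psi_{ii}$.
- In (B), $\psi_{ii}=1$ and $\psi_{ji}\le(G\kappa(j-i))^{-2}$, and no type has more than $\kappa$ copies.
- In (C), the sum is zero.

For $i\geq 1$, choose a power of two $b_i$ such that $\alpha_i\triangleq2b_i^2\psi_{ii}\in[1,4]$. For $\xi\in\mathbb R^m$, let $Z\xi$ be the state with position blocks $z_{2i}=-z_{2i+1}=b_i\xi_ie_3$ for $i\ge1$, and with all other entries zero. The two frames of each station have equal bearings and opposite displacements, so the minimum in (2) is attained at $a=0$. Hence
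$$(Z\xi)^\top\Delta_{\mathsf S}(Z\xi)=\sum_{i=1}^m\pi_i(\mathsf S)\,\xi_i^2,\qquad0\le\pi_i(\mathsf S)-\alpha_ik_i(\mathsf S)\le\frac{16}{G^2}.\tag{7}$$
Here $\pi_i(\mathsf S)$ is the sum of $2b_i^2\psi_{ji}$ over the features of $\mathsf S$, and $k_i(\mathsf S)$ is the number of features of type $i$ in $\mathsf S$.

**Lemma 4 (Choice of prior).** *Fix an axial scene and a rational $m\times d$ matrix $\Xi$ with $d\ge2$. Define*
$$Q_{\mathsf S}(g)=\|g\|^2+\sum_i\pi_i(\mathsf S)(\Xi g)_i^2,\qquad\phi_t(\mathsf S)=1-\frac1{\min\{Q_{\mathsf S}(g):g_t=1\}}.$$
*Given rational $H_1,H_2\ge0$ and $\eta>0$, one can compute in polynomial time a prior $\Omega_\emptyset\succ0$ and a number $R>0$ such that $\rho\le1+\|Z\Xi\|_F^2$ and*
$$\big|f(\mathsf S)/R^2-H_1\phi_1(\mathsf S)-H_2\phi_2(\mathsf S)\big|\le\eta\quad\text{for all }\mathsf S .$$

*Proof.* Let $R_t=\lceil R\sqrt{H_t}\rceil$. Form $B$ from $Z\Xi$ by replacing two velocity rows, which are zero, with $R_1e_1^\top$ and $R_2e_2^\top$. Set $\Omega_\emptyset^{-1}=\Sigma_\epsilon\triangleq BB^\top+\epsilon I$ with $0<\epsilon\le1$. The bound on $\rho$ follows.

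With $C=\Delta_{\mathsf S}^{1/2}$, the linear estimation formula reads
$$\operatorname{mse}(\mathsf S)=\min_K\Big\{\operatorname{Trace}\big((I-KC)\Sigma_\epsilon(I-KC)^\top\big)+\|K\|_F^2\Big\}.$$
The right side is also defined at $\epsilon=0$ and is nondecreasing in $\epsilon$. Its minimizer at $\epsilon=0$ is $K_0=\Sigma_0C(I+C\Sigma_0C)^{-1}$, which satisfies $\|K_0C\|\le N\|B\|_F^2$. Thus both $\operatorname{mse}(\emptyset)$ and $\operatorname{mse}(\mathsf S)$ exceed their values at $\epsilon=0$ by at most $\epsilon n(1+N\|B\|_F^2)^2$. Choose $\epsilon$ to make this quantity equal to one.

At $\epsilon=0$, the error reduction is $\operatorname{Trace}(B(I-Q^{-1})B^\top)$, where $Q=I+B^\top\Delta_{\mathsf S}B$. By (7), $Q$ is the matrix of the form $Q_{\mathsf S}$. We have $0\preceq I-Q^{-1}\preceq I$, and the $t$-th diagonal entry of this matrix is $\phi_t(\mathsf S)$. Consequently,
$$|f(\mathsf S)-R_1^2\phi_1(\mathsf S)-R_2^2\phi_2(\mathsf S)|\le1+\|Z\Xi\|_F^2 .$$
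Divide by $R^2$ and take $R$ to be a sufficiently large integer of polynomial length. ∎

### B. Missing Proofs

#### 1) Proof of Proposition 1

Use scene (A) with $m=3$. The visibility sets are nested, $r\ge4$, and the stations lie in a unit segment. Hence $w=J=1$. Apply Lemma 4 with $H_1=1$, $H_2=0$, and $\xi=\Xi g$ given by
$$\xi_1=10g_1/G,\qquad\xi_2=Gg_2,\qquad\xi_3=g_1+Gg_2 .$$
Write $Q^*(\mathsf S)=\min_{g_2}Q_{\mathsf S}(1,g_2)$, so that $\phi_1=1-1/Q^*$.

Suppose $\mathsf S$ consists of fewer than $\kappa$ copies of type 1, so that $\pi_2(\mathsf S)=\pi_3(\mathsf S)=0$. By (7):

- adding another copy raises $Q^*$ by at least $100/G^2$;
- adding feature 2 leaves $\pi_3=0$ and raises $Q^*$ by at most $16/G^2$, as $g_2=0$ shows;
- adding feature 3 raises $Q^*$ by at most $33/G^2$, as $g_2=-1/G$ shows.

For small enough $\eta$, greedy therefore selects the $\kappa$ copies of type 1 and obtains $\phi_1\le400\kappa/G^2$.

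For the set $\{2,3\}$, the identity $\xi_3-\xi_2=1$ gives $Q^*\ge3/2$, so $\phi_1\ge1/3$. Let $G\to\infty$ and $\eta\to0$. ∎

#### 2) Proof of Proposition 2

Let $y^j$ be the vector after round $j$, with $y^0=x$ and $s_0=0$. The algorithm maintains $\Phi(y)\le\Phi(x)$. Every positive entry of $y^j$ lies in $[s_j,1]$, so $y^M$ is the indicator vector of $\mathsf S$. It remains to bound $|\mathsf S|$.

Call a round *deleting* if it deletes a feature. Let $t_j\le N$ be the number of deleting rounds among $1,\dots,j$, and put
$$B_j=\|x\|_1+Ds_j+\frac{t_j}{4N}\le\kappa .$$
We prove by induction that
$$\|y^j\|_1\le B_j\ \text{ if $j=0$ or round $j$ is deleting},\qquad\|y^j\|_1<B_j+s_j\ \text{ otherwise}.\tag{8}$$
At $j=M$ this gives $|\mathsf S|<\kappa+1$, as required.

The case $j=0$ is clear. The raising step of one round adds at most $N/M=1/(4N)$ to the total weight. If round $j$ is deleting, then
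$$\|y^j\|_1\le B_{j-1}+s_{j-1}+\frac1{4N}-s_j\le B_j .$$

Suppose now that round $j$ is not deleting. Let $i<j$ be the last deleting round, or $0$ if there is none. Put
$$s=s_j,\qquad y=y^j,\qquad\Omega=\Omega(y),\qquad\mathsf A=\{l:y_l=s\}.$$
The vector $d=y-y^i$ is supported on $\mathsf A$, and $0\le d_l\le s-s_i$. For $l\in\mathsf A$, define
$$\tau_l=\tau(s\Delta_l\mid\Omega)<1,\qquad g_l=\operatorname{Trace}(\Omega^{-2}\Delta_l).$$
The induction hypothesis gives $s|\mathsf A|\le\|y\|_1\le\kappa+2\le2\kappa$. Since $\Omega\succeq\Omega_\emptyset+s\Delta_{\mathsf A}$, it follows that $\sum_{l\in\mathsf A}\tau_l\le D$.

Let $\sigma=\Phi(x)-\Phi(y)\ge0$. By convexity,
$$\sigma\ge\Phi(y^i)-\Phi(y)\ge\sum_{l\in\mathsf A}d_lg_l.\tag{9}$$
For $X=s\Omega^{-1/2}\Delta_l\Omega^{-1/2}$ we have $(I-X)^{-1}\preceq I+X/(1-\tau_l)$. No feature of $\mathsf A$ can be deleted, so
$$\sigma<\Phi(y-se_l)-\Phi(y)\le\frac{sg_l}{1-\tau_l}\qquad(l\in\mathsf A).\tag{10}$$

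If $d\ne0$, then (9) and (10) give $\sigma>(\sigma/s)\sum_ld_l(1-\tau_l)$. This forces $\sigma>0$ and
$$\sum_ld_l(1-\tau_l)<s .$$
The last inequality also holds if $d=0$. Hence $\sum_ld_l<s+D(s-s_i)$. Together with $\|y^i\|_1\le B_i$, this proves (8). ∎

#### 3) Proof of Lemma 3

Assign each frame to one of the $J$ balls that contains its camera center. A maximum over frames is at most the sum of the maxima over the balls. It therefore suffices to prove both bounds, without the factor $J$, for the frames of one ball. Let $o$ be its center. Discard the features visible in none of these frames, which form a final segment of the ordering.

For each remaining feature, $r_l\triangleq\|p_l-o\|\ge2r/3$. Define
$$v_l=\frac1{r_l}\begin{bmatrix}p_l-o\\ r/3\end{bmatrix}\in\mathbb R^4,\qquad M_h=\begin{bmatrix}I&-\tfrac3r(c_h-o)\end{bmatrix},\qquad Y_l=\frac{3\mu}4I+\sum_{j\le l}v_jv_j^\top .$$
Then $\|v_l\|^2\le5/4$ and $M_hv_l=(p_l-c_h)/r_l$.

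Fix a frame $h\in\mathsf V_l$ of the ball and a vector $a\in\mathbb R^3$. Let $X\succeq0$ be the $4\times4$ matrix with $v^\top Xv=\|(M_hv)\times a\|^2$. The last column of $M_h$ has norm at most one, so $\operatorname{Trace}X\le3\|a\|^2$.

Every feature $j\le l$ is visible in frame $h$. Hence $\|p_j-c_h\|\ge r$, and $r_j/\|p_j-c_h\|\in[2/3,4/3]$. This gives
$$\tfrac49\,v_j^\top Xv_j\le a^\top W_{jh}a\le\tfrac{16}9\,v_j^\top Xv_j .$$
Using also $v_lv_l^\top\preceq(v_l^\top Y_l^{-1}v_l)Y_l$, we obtain
$$a^\top\Big(\mu I+\sum_{j\le l}W_{jh}\Big)a\ge\tfrac49\operatorname{Trace}(XY_l),\qquad a^\top W_{lh}a\le\tfrac{16}9\,(v_l^\top Y_l^{-1}v_l)\operatorname{Trace}(XY_l).$$
The value of $\tau$ in (4) is therefore at most $4v_l^\top Y_l^{-1}v_l$. This bound does not depend on $h$.

By the matrix determinant lemma,
$$v_l^\top Y_l^{-1}v_l=1-\frac{\det Y_{l-1}}{\det Y_l}\le\ln\frac{\det Y_l}{\det Y_{l-1}} .$$
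Summing over $l$ and applying the arithmetic–geometric mean inequality to the eigenvalues of $Y_K$ yields
$$\sum_lv_l^\top Y_l^{-1}v_l\le4\ln\frac{\operatorname{Trace}Y_K}{3\mu}\le4\ln\Big(1+\frac{5K}{12\mu}\Big).$$
This proves (4).

For equal visibility sets, the same argument applies with $Y_K$ in place of $Y_l$, and $\sum_lv_l^\top Y_K^{-1}v_l\le4$. ∎

#### 4) Proof of Theorem 1

We first show that $D\le\Gamma$. Fix $s$ and a nonempty $\mathsf A$ as in Definition 2, and put $B=\Omega_\emptyset/s$. We must bound $\sum_{l\in\mathsf A}\tau(\Delta_l\mid B+\Delta_{\mathsf A})$.

For the first three entries of (5), split $\mathsf A$ into at most $w$ nested groups, or into at most $\nu$ groups of equal visibility. Dropping the other groups from the second argument of $\tau$ can only increase it. We may therefore treat one group, $\mathsf A=\{1,\dots,K\}$ with $\mathsf V_1\supseteq\dots\supseteq\mathsf V_K$, and multiply the result by $w$ or $\nu$.

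The definition of $\rho$ gives $B\succeq\mu\Pi^\top\Pi$ with $\mu=1/(s\rho)$. Comparing quadratic forms block by block gives
$$\tau(\bar\Delta_l\mid B+\bar\Delta_{\mathsf A})\le\sigma_l\triangleq\max_{h\in\mathsf V_l}\tau\Big(W_{lh}\,\Big|\,\mu I+\sum_{j\in\mathsf A:\,h\in\mathsf V_j}W_{jh}\Big)\le1 .$$
By Lemma 2, the group contributes at most $4\sum_l\sigma_l$.

*First entry.* Since $sK\le2\kappa$, we have $5K/(12\mu)\le\kappa\rho$. By (4), $4\sum_l\sigma_l\le64J\ln(1+\kappa\rho)$.

*Second entry.* Assume $\theta>0$. We use $1-\cos t\ge4t^2/\pi^2$ on $[0,\pi/2]$. The $K$ features share a frame $h$. The $2K$ open spherical caps of radius $\theta/2$ about the points $\pm u_{lh}$ are disjoint, so comparing areas gives
$$K\le\frac1{1-\cos(\theta/2)}\le\frac{\pi^2}{\theta^2}.$$
If $l\ge3$ and $h\in\mathsf V_l$, then features 1 and 2 are visible in frame $h$. The least eigenvalue of $W_{1h}+W_{2h}$ is $1-|u_{1h}^\top u_{2h}|\ge4\theta^2/\pi^2$. Apply (4) to features $3,\dots,K$ with $4\theta^2/\pi^2$ in place of $\mu$, and use $\sigma_l\le1$ for the first two. This gives
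$$4\sum_l\sigma_l\le8+64J\ln\Big(1+\frac{5\pi^4}{48\theta^4}\Big)\le8+64J\ln\frac{17}{\theta^4}\le256J\ln\frac3\theta .$$

*Third entry.* For equal visibility sets, Lemma 3 gives $4\sum_l\sigma_l\le64J$.

*Fourth entry.* Here we do not split $\mathsf A$. Let $X_l=\Delta_l\Delta_{\mathsf A}^{+}\Delta_l$, where ${}^+$ denotes the pseudoinverse. Since $\Delta_l$ is a projector whose range lies in that of $\Delta_{\mathsf A}$, we have $\tau(\Delta_l\mid B+\Delta_{\mathsf A})\le\|X_l\|$.

By Lemma 1, $X_l$ has at least $2n_{\min}-3$ nonzero eigenvalues. Each is at least $1/|\mathsf A|$, because $\Delta_{\mathsf A}\preceq|\mathsf A|I$. Therefore
$$\sum_l\|X_l\|\le\sum_l\operatorname{Trace}X_l-(2n_{\min}-4)=\operatorname{rank}\Delta_{\mathsf A}-2n_{\min}+4\le3T+3-2n_{\min}.$$
This completes the proof that $D\le\Gamma$.

To prove (6), we may assume $D+1<\kappa$. The accuracy required in Step 1 of Algorithm 2 gives
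$$\Phi(0)-\Phi(x^\circ)\ge\Big(1-\frac1{2\kappa}\Big)f(\mathsf S_{\rm OPT}),\qquad\Big(1-\frac1{2\kappa}\Big)\Phi(x^\circ)\le\operatorname{mse}(\mathsf S_{\rm OPT}).$$
Step 2 tries some $b\in(\kappa-D-\frac12,\ \kappa-D-\frac14]$. Put $\lambda=b/\kappa$. By Proposition 2, the corresponding output $\mathsf S'$ is feasible and satisfies $\operatorname{mse}(\mathsf S')\le\Phi(\lambda x^\circ)$.

Convexity of $\Phi$ and the inequality $\Omega(\lambda x^\circ)\succeq\lambda\Omega(x^\circ)$ give, respectively,
$$f(\mathsf S')\ge\lambda\big(\Phi(0)-\Phi(x^\circ)\big),\qquad\lambda\operatorname{mse}(\mathsf S')\le\Phi(x^\circ).$$
Finally, $\lambda(1-\frac1{2\kappa})\ge1-(D+1)/\kappa$, and the returned set is at least as good as both $\mathsf S'$ and $\mathsf S_{\rm greedy}$. ∎

#### 5) Proof of Theorem 2

Take an instance of Proposition 3. We may assume that $q$ is large and that there are at least $q$ triples. Call the triples $\mathsf C_2,\dots,\mathsf C_{m-1}$, so that $q+2\le m\le3q+2$.

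Put $\zeta=\chi/16$ and $\beta=\lceil\sqrt{2q/\zeta}\rceil$, so that $2q/\zeta\le\beta^2\le8q/\zeta$. Fix an integer constant $G\ge10$ with $2320/(\zeta\chi G^2)\le1/4$. Let $\kappa=(Cq)^k$, where the absolute integer constant $C\ge2$ is chosen below. Use the axial scene with the same letter as the class.

The vector $g$ has coordinates $g_1,g_2$ and one coordinate $g'_e$ for each element $e$. Define $\xi=\Xi g$ by
$$\xi_1=\frac{g_1}{4\kappa},\qquad\xi_i=G\sum_{e\in\mathsf C_i}g'_e\quad(2\le i<m),\qquad\xi_m=\beta g_2+G\sum_eg'_e .$$
Apply Lemma 4 with $H_1=16\kappa^2/\alpha_1$, $H_2=2q$ and $\eta=1$.

The coordinate $g_1$ is decoupled from the others, so
$$H_1\phi_1(\mathsf S)=\frac{\pi_1(\mathsf S)/\alpha_1}{1+\pi_1(\mathsf S)/(16\kappa^2)} .$$
By (7) and $k_1(\mathsf S)\le\kappa$, this differs from $k_1(\mathsf S)$ by at most one. Hence
$$\big|f(\mathsf S)/R^2-k_1(\mathsf S)-2q\,\phi_2(\mathsf S)\big|\le2.\tag{11}$$

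*Yes instances.* Select $q$ disjoint triples, feature $m$, and $\kappa-q-1$ copies of type 1. When $g_2=1$, subtracting the selected triples' values $\xi_i$ from $\xi_m$ leaves $\beta$. By the Cauchy–Schwarz inequality, the squares of these $q+1$ values sum to at least $\beta^2/(q+1)\ge1/\zeta$. Each has $\pi_i\ge1$, so $\phi_2\ge1-\zeta$. By (11),
$$f(\mathsf S_{\rm OPT})/R^2\ge\kappa+q-\chi q/8-3.\tag{12}$$

*No instances.* We show that every feasible $\mathsf S$ satisfies
$$f(\mathsf S)/R^2\le\kappa+q-\chi q/4+2.\tag{13}$$
Let $\mathsf S$ contain $t$ triples. If $t>q+\chi q/4$, then (13) follows from (11), since $k_1(\mathsf S)\le\kappa-t$ and $\phi_2\le1$.

Otherwise, list the $t$ triples in any order. Those disjoint from all their predecessors form a matching, so there are at most $(1-\chi)q$ of them. Every other triple covers at most two new elements. Thus at most $2t+(1-\chi)q$ elements are covered, and the set $\mathsf E$ of uncovered elements has $|\mathsf E|\ge\chi q/2$.

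Set $g_1=0$ and $g_2=1$. Set $g'_e=-\beta/(G|\mathsf E|)$ for $e\in\mathsf E$, and $g'_e=0$ otherwise. Then $\xi_1=\xi_m=0$, and $\xi_i=0$ for every selected triple. Also,
$$\|g'\|^2\le\frac{16}{\zeta\chi G^2},\qquad\sum_i\xi_i^2\le9G^2\|g'\|^2,$$
where the second bound holds because each element lies in at most three triples. Unselected triples have $\pi_i\le16/G^2$, so
$$Q_{\mathsf S}(g)\le1+145\|g'\|^2\le5/4 .$$
Hence $\phi_2\le1/4$, and (11) gives $f(\mathsf S)/R^2\le\kappa+q/2+2$. This implies (13).

For large $q$, the right side of (12) is at most $2\kappa$ and exceeds that of (13) by more than $\chi q/10$. An algorithm with factor $1-\chi q/(20\kappa)$ would therefore distinguish the two cases.

It remains to check the parameters. In every scene, $q\le T\le6q+5$ and $\|\Xi\|_F^2=O(q)$.

- In (A), $w=J=1$ and $\nu=m$. Since $b_i=O(G^m)$, we have $\rho=O(qG^{2m})$. The landmarks lie within distance one of the axis, in a plane at distance between 4 and 5 from every station. Their mutual distances are at least a constant times $G^{-m}/\kappa$, so the same is true of $\theta$.
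- In (B), $\nu=1$ and $J\le m+1$. Since $b_i=O(1)$, we have $\rho=O(q)\le T^2$ for large $q$.
- In (C), $J=1$ and $w\le m$. Again $b_i=O(1)$ and $\rho\le T^2$.

For fixed $k$ and $C$, we have $\ln\kappa=o(q)$. An absolute constant $C$ can therefore be chosen so that $\Lambda\le Cq$ in all three cases, for all large $q$. Then $\kappa\ge\Lambda^k$, and the theorem holds with $c=\chi/(20C)$. ∎
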